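\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Vol}{\mathrm{Vol}}
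\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Volume Formula for the High-SNR Capacity of the Gaussian Channel Under
Coercive Polynomial Sliding-Window Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav and Shamai bounded the capacity of the Gaussian channel from below in
terms of the volume exponent of its input constraints. We ask whether the
capacity is itself given by a volume exponent, that of a different set of
constraints. We consider sliding-window costs that are polynomials of maximal
degree $d\ge 4$, and we assume that the constraints active at high
signal-to-noise ratio (SNR) are jointly coercive of degree $d$. The noise is
stationary and Gaussian, with variance $\sigma^2$, a summable autocorrelation
and a finite entropy rate. Replace every cost by its Hermite transform. We prove
that, as $\sigma\to 0$, the volume exponent of the transformed constraints,
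minus the entropy rate of the noise, exceeds the capacity by
$\exp\{-\Theta(\sigma^{-2d/(d-2)})\}$.

For memoryless constraints, this is a single-letter formula, even in colored
noise. Under additional non-degeneracy conditions, the high-SNR expansion of the
capacity is a convergent series whose sum is not the capacity. For a
fourth-moment constraint in white noise, we locate the constant in the exponent
within a factor of three. The main step is an approximate Gaussian deconvolution
of a Markov density, with a divergence per symbol that is exponentially small
uniformly in the block length.\\

{\bf Index Terms:} Gaussian channel, channel capacity, volume exponent,
sliding-window constraints, moment constraints, colored noise, deconvolution.
\end{abstract}

\section{Introduction}

Under an average power constraint, the capacity of a Gaussian channel is given
by water-filling \cite{CT06,HM88}. At high signal-to-noise ratio (SNR), the
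solution has a simple description: the output is the process of maximum entropy
with the permitted power, and the input is what remains when the noise is
removed from it. For other costs, this description usually fails. The optimal
scalar input is discrete under a peak constraint \cite{Smith71}, and also under
costs that grow faster than quadratically, such as higher even moments
\cite{EMM23,FAF18}. The capacity is then found numerically. When the channel or
the constraint has memory, even the numerical problem has unbounded dimension,
and one turns to bounds (see, e.g., \cite{SOW91}).

Merhav and Shamai \cite{MS25} recently developed such bounds for inputs that
satisfy, pointwise,
\begin{equation}
\label{intro}
\sum_{t=m}^n\phi_j(x_{t-m+1},\ldots,x_t)\le n\Gamma_j,\qquad j=1,\ldots,k.
\end{equation}
They evaluated the exponential growth rate, $v(\bGamma)$, of the volume of this
set, and derived from it two classes of lower bounds to the capacity. One uses
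the entropy power inequality (EPI), and the other uses the mutual information of
the uniform input. Earlier, Jog and Anantharam \cite{JA16} had obtained
volume-based lower and upper bounds for a particular constraint with memory, and
had shown that they meet as the noise vanishes. For memoryless peak, first- and
second-moment constraints, Ma and Wigger \cite{MaW21} found the high-SNR
capacity up to a vanishing term. Finer asymptotics have recently been obtained
for two scalar models, the entropy-constrained channel \cite{GST26} and the
peak-limited channel \cite{Peak26}.

In this work, we ask whether the capacity is itself a volume exponent, up to the
entropy rate of the noise. This would be useful, because a volume exponent is
calculated from one integral, or one eigenvalue, followed by a convex
minimization over $k$ parameters. For polynomial costs there is a natural
candidate. Every polynomial $\phi_j$ of the input has a polynomial unbiased
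estimator $\phi_j^\sigma$ based on the output, its Hermite transform. Let
$v_\sigma(\bGamma)$ be the volume exponent of (\ref{intro}) with
$\phi_j^\sigma$ in place of $\phi_j$. We show that if the maximal degree is
$d\ge 4$, and the active constraints are jointly coercive of that degree
(Assumption A below), then
\begin{equation}
\label{headline}
C(\bGamma)=v_\sigma(\bGamma)-h_Z-\exp\{-\Theta(\sigma^{-2d/(d-2)})\},
\qquad\sigma\to 0,
\end{equation}
where $\sigma^2$ and $h_Z$ are the variance and the entropy rate of the noise.
The noise may be colored, provided that its autocorrelation is summable and
$h_Z$ is finite. Thus, the capacity is determined to all orders in $\sigma$. We
know of no earlier result of this accuracy for a polynomial cost of degree
larger than two, even for a memoryless constraint in white noise.

The inequality $C(\bGamma)\le v_\sigma(\bGamma)-h_Z$ is an instance of the
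familiar duality bound \cite{LM03}. Our contribution is that it is nearly
achievable. The difficulty is that the desired output density is the exponential
of a polynomial of degree $d$, and already in one dimension, no input produces
such a density \cite{AC21}. An approximate solution is therefore needed, and its
error per symbol must not grow with the block length.

The construction draws on four ideas from other areas. We expand the logarithm
of a solution of the heat equation in a series and bound it by a majorant, in
the spirit of Brydges and Kennedy \cite{BK87}. Since our equation runs backward
in time, we truncate the series at an order that grows with the SNR, as is done
in perturbation theory to obtain exponentially small remainders \cite{BG94}. We
control tails by integration by parts, a known device for Gibbs measures
\cite{AKRT00}. Finally, we bound the divergence by Yau's relative entropy method
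\cite{Yau91}.

The result has clear limits. It is asymptotic, and the two constants implicit in
(\ref{headline}) do not match. It does not cover the peak, absolute-value and
sign-change constraints of \cite{MS25}, which are not polynomial.

The paper is organized as follows. Section \ref{nso} describes the model.
In Section \ref{formula}, we recall the upper bound (Subsection
\ref{background}), state and discuss the main result (Subsection \ref{main}),
and work out examples (Subsection \ref{examples}). Section \ref{deconv} contains
the deconvolution theorem and the derivation of the main result from it. Section
\ref{conclusion} concludes. The remaining proofs are in two appendices.

\section{Notation, Setup, and Objective}
\label{nso}

\subsection{Notation}

Capital letters denote random variables, boldface letters denote vectors, and
$x_i^j=(x_i,\ldots,x_j)$, with $x^j=x_1^j$. We write $h(\cdot)$ for differential
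entropy, $D(\cdot\|\cdot)$ for divergence, $Q(\cdot)$ for the standard Gaussian
tail function, and $\btheta\bullet\bGamma$ for an inner product. Logarithms are
natural, $[x]_+=\max\{x,0\}$, and $\ii=\sqrt{-1}$. The derivative with respect
to the $t$th coordinate is $\partial_t$. The homogeneous part of degree $d$ of a
polynomial $F$ is $[F]_d$. The letters $K$ and $c$ stand for positive constants
that may change from line to line and never depend on the block length.

\subsection{Setup}

The channel is
\begin{equation}
Y_t=X_t+Z_t,\qquad Z_t=\sigma W_t,
\end{equation}
where $\{W_t\}$ is a fixed zero-mean stationary Gaussian process, independent of
the input, with autocorrelation $r_i=\bE\{W_tW_{t+i}\}$ and spectrum $S_W$. We
assume throughout that
\begin{equation}
\label{noise}
r_0=1,\qquad \kappa\dfn\sum_{i=-\infty}^\infty|r_i|<\infty,\qquad
h_Z\dfn\frac12\log(2\pi e\sigma^2)+\frac1{4\pi}\int_{-\pi}^\pi\log
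S_W(\lambda)\,\dd\lambda>-\infty.
\end{equation}
Recall that $h(Z^n)/n$ decreases to $h_Z$. White noise is the case $\kappa=1$.

Fix an even integer $d\ge 4$. For $n\ge m$ and $j=1,\ldots,k$, let
\begin{equation}
\label{cost}
\Phi_{j,n}(\bx)=\sum_{t=m}^n\phi_j(x_{t-m+1}^t)+e_j(x_1^m)+e_j'(x_{n-m+1}^n),
\end{equation}
where $\phi_j$, $e_j$ and $e_j'$ are polynomials of degree at most $d$. The edge
terms, $e_j$ and $e_j'$, are zero in (\ref{intro}). We allow them so as to cover
constraints with windows shorter than $m$, as well as blocks padded with zeros.
Write $\bphi=(\phi_1,\ldots,\phi_k)$ and
$\bPhi_n=(\Phi_{1,n},\ldots,\Phi_{k,n})$. As in \cite{MS25},
\begin{equation}
\calS_n=\{\bx\in\reals^n:~\Phi_{j,n}(\bx)\le n\Gamma_j,~j=1,\ldots,k\},\qquad
C(\bGamma)=\liminf_{n\to\infty}\sup\frac{I(\bX;\bY)}{n},
\end{equation}
where the supremum is over the inputs supported by $\calS_n$.

The {\em Hermite transform} of a polynomial $F$ is
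\begin{equation}
F^\sigma(\by)\dfn\bE\{F(\by+\ii\bZ)\}.
\end{equation}
For example, the transform of $x^4$ is $y^4-6\sigma^2y^2+3\sigma^4$. The
coefficients of $F^\sigma$ are real polynomials in $\sigma^2$, and the terms of
top degree are unchanged. If $\bZ'$ is an independent copy of $\bZ$, then the
moment generating function of $\bZ+\ii\bZ'$ is identically one, and so
\begin{equation}
\label{unbiased}
\bE\{F^\sigma(\bx+\bZ)\}=F(\bx).
\end{equation}
By stationarity, $\Phi_{j,n}^\sigma$ is again of the form (\ref{cost}), with the
same window length.

\subsection{Objective}

Define the transformed constraint set and its volume exponent by
\begin{equation}
\calS_n^\sigma=\{\by:~\Phi_{j,n}^\sigma(\by)\le n\Gamma_j,~j=1,\ldots,k\},\qquad
v_\sigma(\bGamma)=\lim_{n\to\infty}\frac{\log\Vol\{\calS_n^\sigma\}}{n}.
\end{equation}
The existence of the limit is part of Theorem \ref{thm1}. For $\sigma=0$, this
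is the volume exponent $v(\bGamma)$ of \cite{MS25}. Our objective is to assess,
for small $\sigma$, the gap
\begin{equation}
\Delta(\sigma)\dfn v_\sigma(\bGamma)-h_Z-C(\bGamma).
\end{equation}

\section{A Volume Formula for the Capacity}
\label{formula}

\subsection{Background on the Maximum-Entropy Upper Bound}
\label{background}

Let $\Theta$ be the set of all $\btheta\in[0,\infty)^k$ for which the combined
cost is {\em coercive}, in the sense that for some $a>0$,
\begin{equation}
\label{coercive}
[\btheta\bullet\bPhi_n]_d(\bx)\ge a\sum_{t=1}^nx_t^d\qquad
\mbox{for all $n\ge m$ and $\bx\in\reals^n$.}
\end{equation}
The set $\Theta$ is convex. Since $|[\Phi_{j,n}]_d(\bx)|\le K\sum_tx_t^d$, it is
open relative to $[0,\infty)^k$, and one value of $a$ serves any compact subset
of it. For $\btheta\in\Theta$, define
\begin{equation}
\Xi_n(\btheta,\sigma)=\int_{\reals^n}e^{-\btheta\bullet\bPhi_n^\sigma(\by)}\dd\by,
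\qquad
f_{\btheta}(\by)=\frac{e^{-\btheta\bullet\bPhi_n^\sigma(\by)}}{\Xi_n(\btheta,\sigma)}.
\end{equation}
The following lemma is proved in Appendix A.

\begin{lemma}
\label{free}
The limit $\psi_\sigma(\btheta)=\lim_n\frac1n\log\Xi_n(\btheta,\sigma)$ exists.
On every compact subset of $\Theta\times[0,\infty)$, we have
$|\log\Xi_n(\btheta,\sigma)-n\psi_\sigma(\btheta)|\le K$ for all $n\ge m$. The
limit is continuous in $(\btheta,\sigma)$ and convex in $\btheta$.
\end{lemma}

By (\ref{unbiased}), every input with finite $d$th moments satisfies
\begin{equation}
\label{identity}
h(\bY)-\btheta\bullet\bE\{\bPhi_n(\bX)\}=
\log\Xi_n(\btheta,\sigma)-D(p_{\bY}\|f_{\btheta}).
\end{equation}
This applies to all inputs supported by $\calS_n$, which is bounded by
(\ref{coercive}). Dropping the divergence gives, for every $\sigma>0$,
\begin{equation}
\label{upper}
C(\bGamma)\le\omega_\sigma(\bGamma)-h_Z,\qquad
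\omega_\sigma(\bGamma)\dfn\inf_{\btheta\in\Theta}
\{\btheta\bullet\bGamma+\psi_\sigma(\btheta)\}.
\end{equation}

\subsection{The Main Result}
\label{main}

We impose one condition on the constraints. It does not involve the noise.\\

\noindent
{\bf Assumption A.} The function $\btheta\bullet\bGamma+\psi_0(\btheta)$ attains
its infimum over $\Theta$, and its set of minimizers, $\Theta_\star$, is
compact.

\begin{theorem}
\label{thm1}
Let the noise satisfy (\ref{noise}), let the polynomial costs (\ref{cost})
satisfy Assumption A, and let $\nu=2d/(d-2)$. There are positive constants
$c_1$, $c_2$ and $\sigma_0$ such that:
\begin{enumerate}
\item For $0\le\sigma\le\sigma_0$, the limit $v_\sigma(\bGamma)$ exists and
equals $\omega_\sigma(\bGamma)$.
\item For $0<\sigma\le\sigma_0$,
\begin{equation}
\exp\{-c_2\sigma^{-\nu}\}\le v_\sigma(\bGamma)-h_Z-C(\bGamma)\le
\exp\{-c_1\sigma^{-\nu}\}.
\end{equation}
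\end{enumerate}
\end{theorem}

Part 1 is the volume formula of \cite{MS25}, applied to the transformed costs.
We prove it here because our hypotheses are different. Part 2 is the new
statement. Both are proved in Section \ref{deconv}, and we first make a few
comments.\\

\noindent
1. {\em The assumption.} Assumption A expresses the requirement that the
constraints active at high SNR control $\sum_tx_t^d$. For $k=1$, it holds
whenever the cost is coercive and $\Gamma>\phi(x,\ldots,x)$ for some $x$. Indeed,
$\theta\Gamma+\psi_0(\theta)$ then tends to infinity at both ends of
$(0,\infty)$. For $\theta\to0$, use $\Phi_n(\bx)\le K\sum_t(1+x_t^d)$. For
$\theta\to\infty$, restrict the integral $\Xi_n$ to a small cube around
$(x,\ldots,x)$.\\

\noindent
2. {\em The output of a good input.} Let $\btheta$ attain the infimum in
(\ref{upper}). By (\ref{identity}), every capacity-achieving sequence of inputs
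satisfies $\limsup_nD(p_{\bY}\|f_{\btheta})/n\le\Delta(\sigma)$. Its output is
therefore exponentially close to a Markov process of order $m-1$, whatever the
color of the noise. This is the non-Gaussian counterpart of filling the entire
band with water.\\

\noindent
3. {\em The exponent $\nu$.} The tail of $f_{\btheta}$ at level $L$ is about
$e^{-cL^d}$. The tail of an actual output is at least that of the noise, about
$e^{-L^2/(2\sigma^2)}$. The two cross when $L$ is of order $\sigma^{-2/(d-2)}$,
where both are $\exp\{-\Theta(\sigma^{-\nu})\}$. The theorem says that there is
no obstruction of a larger order.\\

\noindent
4. {\em Quadratic costs.} In the excluded case $d=2$, the density $f_{\btheta}$
is Gaussian, and for small $\sigma$ it is a possible output. The bound
(\ref{upper}) is then the water-filling capacity. For white noise, power $P$,
and first-lag correlation at most $\varrho P$, with $-1<\varrho<0$, its value is
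$\frac12\log[1+\frac{P}{\sigma^2}(1-\frac{\varrho^2P}{P+\sigma^2})]$. This is
slightly larger than the EPI value
$\frac12\log[1+\frac{P}{\sigma^2}(1-\varrho^2)]$, which is described as exact in
Example 4 of \cite{MS25}.\\

The transformed costs depend on the noise only through $\sigma$ and
$r_1,\ldots,r_{m-1}$. This gives our first corollary.

\begin{corollary}
\label{cor1}
Under the conditions of Theorem \ref{thm1}, two noise processes with the same
$r_1,\ldots,r_{m-1}$ yield values of $C(\bGamma)+h_Z$ that differ by at most
$\exp\{-c\sigma^{-\nu}\}$ for small $\sigma$. For memoryless constraints ($m=1$,
no edge terms) and any noise satisfying (\ref{noise}),
\begin{equation}
\label{single}
C(\bGamma)=\inf_{\btheta\in\Theta}\left\{\btheta\bullet\bGamma+
\log\int_{-\infty}^\infty e^{-\btheta\bullet\bphi^\sigma(y)}\dd y\right\}
-h_Z-\exp\{-\Theta(\sigma^{-\nu})\}.
\end{equation}
\end{corollary}

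The second corollary, proved in Appendix B, concerns the high-SNR expansion.

\begin{corollary}
\label{cor2}
In addition to the conditions of Theorem \ref{thm1}, suppose that there are no
edge terms. Suppose also that some $\btheta_\star\in\Theta_\star$ has positive
components, that $[\btheta_\star\bullet\bphi]_d$ is positive on
$\reals^m\setminus\{0\}$, and that the Hessian of $\psi_0$ at $\btheta_\star$ is
non-singular. Then $C(\bGamma)+h_Z$ has an asymptotic expansion to all orders in
powers of $\sigma^2$. For all small $\sigma>0$, this series converges, and its
sum, $v_\sigma(\bGamma)$, is strictly larger than $C(\bGamma)+h_Z$.
\end{corollary}

\subsection{Some Examples}
\label{examples}

\noindent
{\bf Example 1 -- a fourth-moment constraint.}
Let the noise be white, $k=m=1$, $\phi(x)=x^4$, and $\Gamma=1$. Then $\nu=4$ and
\begin{equation}
\label{quartic}
v_\sigma=\min_{\theta>0}\left\{\theta(1-3\sigma^4)+
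\log\int_{-\infty}^\infty e^{-\theta(y^4-6\sigma^2y^2)}\dd y\right\}.
\end{equation}
At $\sigma=0$, the minimizer is $\theta_\star=1/4$ and $v\approx1.1914$. Let
$X_\star$ have density proportional to $e^{-x^4/4}$, and let
$\mu=\bE\{X_\star^2\}\approx0.6760$. With $\theta=z^2/4$, the objective in
(\ref{quartic}) equals, up to a constant,
\[
\frac{z^2}{4}(1-3\sigma^4)-\frac{\log z}{2}+\frac32\mu z\sigma^2+
\frac98(1-\mu^2)z^2\sigma^4+O(\sigma^6).
\]
Its minimizer is $z=1-\frac32\mu\sigma^2+O(\sigma^4)$, and so
\begin{equation}
\label{series}
C+h_Z=v+\frac{3\mu}{2}\sigma^2+\left(\frac38-\frac{9\mu^2}{4}\right)\sigma^4+
O(\sigma^6).
\end{equation}

We can now evaluate the losses of the two bounds of \cite{MS25}. The EPI bound,
$\frac12\log[1+e^{2v}/(2\pi e\sigma^2)]$, equals
$v-h_Z+\pi e^{1-2v}\sigma^2+O(\sigma^4)$. Its loss is about $0.226\,\sigma^2$.

The second bound is
$v-h_Z-\inf_\theta[\theta+\bE\{\log\zeta_\theta(Y)\}]$, where $Y=X_\star+Z$ and
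$\zeta_\theta$ is the convolution of $e^{-\theta x^4}$ with the noise density.
The function being minimized is convex, and its derivative at $\theta_\star$ is
$1-\bE\{X_\star^4\}=0$. Hence the bound equals $h(Y)-h_Z$. The first two
derivatives of $h(Y)$ with respect to $\sigma^2$ are
$\frac12\bE\{[(\log p_Y)'(Y)]^2\}$ and $-\frac12\bE\{[(\log p_Y)''(Y)]^2\}$
\cite{McKean66}. Here $p_Y'/p_Y=-\bE\{X_\star^3|Y\}$ and
$p_Y''/p_Y=\bE\{X_\star^6-3X_\star^2|Y\}$. As $\sigma\to0$, these conditional
expectations converge in every $L^p$, $p<\infty$, to the variables inside them.
The two derivatives therefore tend to $3\mu/2$ and $-9/2$. Comparing with
(\ref{series}), the loss is
$(\frac{21}{8}-\frac94\mu^2+o(1))\sigma^4$, or about $1.597\,\sigma^4$.

The error of the volume formula is much smaller, and in this example we can give
explicit constants. The proof is in Appendix B.

\begin{proposition}
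\label{prop1}
For white noise and the constraint $\sum_tx_t^4\le n$, as $\sigma\to0$,
\begin{equation}
\exp\left\{-\frac{1+o(1)}{36\,\sigma^4}\right\}\le\Delta(\sigma)\le
\exp\left\{-\frac{1-o(1)}{108\,\sigma^4}\right\}.
\end{equation}
\end{proposition}

\noindent
{\bf Example 2 -- intersymbol interference.}
Keep the constraint of Example 1, and let the receiver observe
$X_t+gX_{t-1}+N_t$ for all $t$. Here $|g|<1$, the input is zero outside the
block, and $\{N_t\}$ is white Gaussian noise of variance $s$. Inverting the
filter gives our model, with autoregressive noise, $\sigma^2=s/(1-g^2)$, and
$h_Z=\frac12\log(2\pi es)$. The observations outside the block add no more than
the mutual information between $Z^n$ and the rest of the noise, which is bounded
in $n$. By Corollary \ref{cor1},
\begin{equation}
C=v_\sigma-\frac12\log(2\pi es)-\exp\{-\Theta(s^{-2})\},
\end{equation}
with $v_\sigma$ given by the scalar formula (\ref{quartic}). The same reduction
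applies to every finite impulse response without spectral nulls. $\Box$\\

\noindent
{\bf Example 3 -- fluctuations of the windowed energy.}
Let the noise be white, $k=1$, and $\phi(x^m)=\|x^m\|^4$. Statistics of this kind
are used to predict non-linear interference in optical fibers \cite{WLSWA21}.
By Comment 1, Assumption A holds for every $\Gamma>0$. The transformed cost is
\begin{equation}
\phi^\sigma(y^m)=\|y^m\|^4-2(m+2)\sigma^2\|y^m\|^2+m(m+2)\sigma^4.
\end{equation}
For $m=2$, let $\lambda(\theta,\sigma)$ be the largest eigenvalue of the
symmetric kernel $\exp\{-\theta\phi^\sigma(y,y')\}$. Then
$\psi_\sigma=\log\lambda$ (see Appendix B), and
\begin{equation}
C(\Gamma)=\min_{\theta>0}\{\theta\Gamma+\log\lambda(\theta,\sigma)\}-
\frac12\log(2\pi e\sigma^2)-\exp\{-\Theta(\sigma^{-4})\}.
\end{equation}
This takes the same amount of calculation as the EPI bound. $\Box$

\section{Approximate Deconvolution}
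\label{deconv}

In view of (\ref{identity}), we must find how close a channel output can be to
$f_{\btheta}$. Given $a,b>0$, let $\calH_n$ be the class of polynomials $H$ of
degree $d$ on $\reals^n$ with the following two properties:
\begin{enumerate}
\item Every non-constant monomial involves only variables from $m$ consecutive
positions, and its coefficient has absolute value at most $b$.
\item $[H]_d(\by)\ge a\sum_ty_t^d$ for all $\by$.
\end{enumerate}
When $(\btheta,\sigma)$ ranges over a compact subset of
$\Theta\times[0,\infty)$, the polynomials $\btheta\bullet\bPhi_n^\sigma$ belong
to $\calH_n$ with the same $a$ and $b$.

\begin{theorem}
\label{thm2}
Let the noise satisfy (\ref{noise}). There are positive constants $c_1$, $c_2$,
$K$ and $\sigma_0$, depending only on $a$, $b$, $d$, $m$ and $\kappa$, such that
the following hold for every $n$, every $0<\sigma\le\sigma_0$, and every density
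$q\propto e^{-H}$ with $H\in\calH_n$.
\begin{enumerate}
\item Every input satisfies $D(p_{\bY}\|q)\ge n\exp\{-c_2\sigma^{-\nu}\}$.
\item Some input with $\max_t\bE\{X_t^d\}\le K\sigma^{-\nu}$ satisfies
$D(p_{\bY}\|q)\le n\exp\{-c_1\sigma^{-\nu}\}$.
\end{enumerate}
\end{theorem}

In the next two subsections, all constants depend only on $a$, $b$, $d$, $m$ and
$\kappa$.

\subsection{Tails and the Lower Bound}

Both parts rely on the following lemma, which is proved in Appendix A.

\begin{lemma}
\label{tail}
There are constants $\beta,K_1>0$ with the following property. Let
$H\in\calH_n$, and let $B$ be a bounded smooth function with
$|y_t\partial_tB(\by)|\le\Lambda$ for all $t$ and $\by$. Under the density
proportional to $e^{-H-B}$,
\begin{equation}
\bE\{\exp(\beta Y_t^d)\}\le\exp\{K_1(1+\Lambda)\},\qquad t=1,\ldots,n.
\end{equation}
\end{lemma}

To prove part 1 of Theorem \ref{thm2}, fix a smooth function
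$\xi:\reals\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $(-2,2)$.
Let $T(\by)=\sum_t\xi(y_t/L)$, and let $q'\propto e^{-H+T}$. Since
$|y_t\partial_tT|$ is bounded independently of $L$, Jensen's inequality and
Lemma \ref{tail} give
\[
\log\bE_q\{e^T\}=-\log\bE_{q'}\{e^{-T}\}\le\bE_{q'}\{T\}\le nKe^{-\beta L^d}.
\]
Whatever the value of $X_t$, the event $|X_t+Z_t|\ge2L$ has probability at least
$Q(2L/\sigma)$. By the Donsker--Varadhan inequality,
\begin{equation}
D(p_{\bY}\|q)\ge\bE\{T(\bY)\}-\log\bE_q\{e^T\}\ge
n\left[Q(2L/\sigma)-Ke^{-\beta L^d}\right].
\end{equation}
Choose $L$ so that $\beta L^d=4L^2/\sigma^2$. Then $L^2/\sigma^2$ is a constant
multiple of $\sigma^{-\nu}$, and for small $\sigma$ the bracket exceeds
$e^{-3L^2/\sigma^2}$. This proves part 1.

\subsection{Construction of the Input}

We now prove part 2. For functions $F$ and $G$ on $\reals^n$, write
\begin{equation}
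\langle F,G\rangle=\sum_{t,u}r_{t-u}\,\partial_tF\,\partial_uG,\qquad
\calL G=\sum_{t,u}r_{t-u}\,\partial_t\partial_uG.
\end{equation}
Removing noise of variance $\tau$ from a density amounts to solving the backward
heat equation $\partial_\tau q_\tau=-\frac12\calL q_\tau$. The function
$e^{-G_\tau}$ solves it if and only if the {\em residual},
\begin{equation}
\calR[G_\tau]\dfn\tfrac12\langle G_\tau,G_\tau\rangle-\tfrac12\calL G_\tau-
\partial_\tau G_\tau,
\end{equation}
vanishes. We construct $G_\tau$, $0\le\tau\le\sigma^2$, with $G_0=H$ and with a
residual that is small on average.\\

\noindent
{\em Step 1: a truncated series.}
Let $H_0=H$, and define polynomials $H_l$ by
\begin{equation}
\label{recursion}
(l+1)H_{l+1}=\frac12\sum_{i+j=l}\langle H_i,H_j\rangle-\frac12\calL H_l.
\end{equation}
By induction, $\deg H_l\le d(l+1)$. Let $\rho\ge1$, to be chosen shortly. For a
polynomial $F=\sum_\alpha F_\alpha\by^\alpha$, define
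$\|F\|=\sum_\alpha|F_\alpha|\rho^{|\alpha|}$, where $|\alpha|$ is the degree of
the monomial. This norm is sub-multiplicative, it bounds $|F|$ on the cube
$[-\rho,\rho]^n$, and
\begin{equation}
\label{cauchy}
\sum_t\|\partial_tF\|\le\frac{\deg F}{\rho}\|F\|.
\end{equation}
There is no factor of $n$ in (\ref{cauchy}), which is why the estimates below are
uniform in the block length.

Let $A_l=\max_t\|\partial_tH_l\|$. For some constant $b_1\ge d$, we have
$A_0\le M\dfn b_1\rho^{d-1}$. By (\ref{cauchy}), and since $|r_i|\le1$,
\[
\|\partial_t\langle H_i,H_j\rangle\|\le\frac{\kappa d(i+j+2)}{\rho}A_iA_j,\qquad
\|\partial_t\calL H_l\|\le\frac{d^2(l+1)^2}{\rho^2}A_l.
\]
Substituting in (\ref{recursion}), we get
\begin{equation}
\label{majorant}
A_{l+1}\le\frac{\kappa d}{\rho}\sum_{i+j=l}A_iA_j+\frac{d^2(l+1)}{2\rho^2}A_l.
\end{equation}
Set $N=\lfloor\rho^d\rfloor$. For $l<N$, the coefficient of $A_l$ in the last
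term is at most $\kappa dM/\rho$. Hence $A_l\le\bar A_l$ for $l\le N$, where
$\bar A_0=M$ and $\bar A_{l+1}=(2\kappa d/\rho)\sum_{i+j=l}\bar A_i\bar A_j$.
The solution is $M(2\kappa dM/\rho)^l$ times the $l$th Catalan number, which is
at most $4^l$. We now choose $\rho$ according to
\begin{equation}
\label{rho}
8\kappa db_1\rho^{d-2}\sigma^2=\eta,
\end{equation}
where the constant $\eta\in(0,\frac12]$ will be fixed in Step 2. Then $\rho^d$
is a constant multiple of $\sigma^{-\nu}$, and
\begin{equation}
\label{geometric}
\sigma^{2l}A_l\le M\eta^l,\qquad l=0,1,\ldots,N.
\end{equation}

For $0\le\tau\le\sigma^2$, let $F_\tau=\sum_{l=1}^N\tau^lH_l$ and
$P_\tau=H+F_\tau$. By (\ref{recursion}), the powers of $\tau$ below $N$ cancel in
the residual, leaving
\[
\calR[P_\tau]=\frac12\sum_{i,j\le N,~i+j\ge N}\tau^{i+j}\langle H_i,H_j\rangle-
\frac{\tau^N}{2}\calL H_N.
\]
We have $\|\langle H_i,H_j\rangle\|\le n\kappa A_iA_j$ and
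$\|\calL H_N\|\le nd(N+1)A_N/\rho$. Thus, by (\ref{cauchy}) and
(\ref{geometric}), the following bounds hold on $[-\rho,\rho]^n$:
\begin{equation}
\label{cube}
|\partial_tF_\tau|\le2\eta M,\qquad|\partial_t\partial_uF_\tau|\le KM,\qquad
|\calR[P_\tau]|\le nK(N+1)^2M^22^{-N}.
\end{equation}

\noindent
{\em Step 2: clipping.}
Outside the cube we have no control of $F_\tau$, and so we clip its arguments.
Fix a smooth function $\chi_1$ with $\chi_1(y)=y$ for $|y|\le\frac12$,
$0\le\chi_1'\le1$, and $\chi_1'(y)=0$ for $|y|\ge1$. Let
$\chi(y)=\rho\chi_1(y/\rho)$. Applied to each coordinate, $\chi$ maps $\reals^n$
into the cube. Define
\begin{equation}
G_\tau=H+F_\tau\circ\chi,\qquad q_\tau\propto e^{-G_\tau}.
\end{equation}
{\em The input $\bX$ is drawn from $q_{\sigma^2}$.} Let $p_\tau$ be the density
of $\bX+\sqrt{\sigma^2-\tau}\,\bW$. Then $p_{\sigma^2}=q_{\sigma^2}$, while
$p_0=p_{\bY}$ and $q_0=q$.

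Since $\chi'$ vanishes outside $[-\rho,\rho]$, Lemma \ref{tail} applies to
$q_\tau$ with $\Lambda=2\eta M\rho=2\eta b_1\rho^d$. Fix $\eta$ so small that
$2K_1\eta b_1\le\frac12\beta4^{-d}$. By Markov's inequality,
\begin{equation}
\Pr\nolimits_{q_\tau}\{|Y_t|>z\}\le Ke^{-\beta z^d/2}\qquad
\mbox{for all }z\ge\rho/4.
\end{equation}
In particular, $\bE\{X_t^d\}\le K\rho^d$, as required. By (\ref{rho}),
$\rho^2/\sigma^2\ge\rho^d$, so a noise sample exceeds $\rho/4$ in absolute value
with probability at most $2e^{-\rho^d/32}$. Therefore, under both $q_\tau$ and
$p_\tau$, and uniformly in $t$ and $\tau$,
\begin{equation}
\label{tails}
\Pr\{|Y_t|>\rho/2\}\le Ke^{-c\rho^d},\qquad\bE\{Y_t^{4d}\}\le K\rho^{4d}.
\end{equation}

\noindent
{\em Step 3: the average residual.}
We have $\partial_\tau G_\tau=(\partial_\tau P_\tau)\circ\chi$. Hence, omitting
the subscript $\tau$,
\begin{equation}
\calR[G]-\calR[P]\circ\chi=\frac12\sum_{t,u}r_{t-u}\delta_{tu},
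\end{equation}
where
$\delta_{tu}=(\partial_tG\,\partial_uG-\partial_t\partial_uG)-
(\partial_tP\,\partial_uP-\partial_t\partial_uP)\circ\chi$. The derivatives of
$G$ are
\begin{eqnarray*}
\partial_tG&=&\partial_tH+\chi'(y_t)\,(\partial_tF)\circ\chi,\\
\partial_t\partial_uG&=&\partial_t\partial_uH+
\chi'(y_t)\chi'(y_u)\,(\partial_t\partial_uF)\circ\chi+
1_{\{t=u\}}\,\chi''(y_t)\,(\partial_tF)\circ\chi.
\end{eqnarray*}
Call the position $t$ {\em good} if $|y_i|\le\rho/2$ whenever $|i-t|<m$. The
functions $\partial_tH$ and $\partial_t\partial_uH$ depend only on these
coordinates, and $\chi$ is the identity on $[-\rho/2,\rho/2]$. Hence
$\delta_{tu}=0$ when $t$ and $u$ are both good. In all cases, (\ref{cube}) gives
$|\delta_{tu}|\le K(\rho+\max_i|y_i|)^{2d}$, where the maximum is over the fewer
than $4m$ positions at distance less than $m$ from $t$ or $u$. By (\ref{tails})
and the Cauchy--Schwarz inequality,
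$\bE|\delta_{tu}|\le K\rho^{2d}e^{-c\rho^d}$. We sum this using
$\sum_{t,u}|r_{t-u}|\le n\kappa$, and add the last bound in (\ref{cube}). For
small $\sigma$, the result is
\begin{equation}
\label{residual}
\bE_{p_\tau}|\calR[G_\tau]|+\bE_{q_\tau}|\calR[G_\tau]|\le ne^{-c\rho^d}.
\end{equation}

\noindent
{\em Step 4: from the residual to the divergence.}
Write
\begin{equation}
\label{three}
D(p_\tau\|q_\tau)=\bE_{p_\tau}\{G_\tau\}-h(p_\tau)+\log\int e^{-G_\tau}\dd\by.
\end{equation}
We differentiate the three terms for $\tau<\sigma^2$. In this range, $p_\tau$ is
a Gaussian mixture with finite moments of all orders, and $G_\tau$ and its
derivatives grow at most polynomially. This justifies the differentiations and
the integrations by parts. The heat equation gives
\[
\frac{\dd}{\dd\tau}\bE_{p_\tau}\{G_\tau\}=
\bE_{p_\tau}\{\partial_\tau G_\tau-\tfrac12\calL G_\tau\}.
\]
By de Bruijn's identity \cite{CT06},
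\[
-\frac{\dd}{\dd\tau}h(p_\tau)=
\tfrac12\bE_{p_\tau}\langle\log p_\tau,\log p_\tau\rangle\ge
\bE_{p_\tau}\{\calL G_\tau-\tfrac12\langle G_\tau,G_\tau\rangle\}.
\]
The inequality follows by expanding
$\langle\log p_\tau+G_\tau,\log p_\tau+G_\tau\rangle\ge0$ and using
$\bE_{p_\tau}\langle\log p_\tau,G_\tau\rangle=-\bE_{p_\tau}\{\calL G_\tau\}$.
Similarly,
$\bE_{q_\tau}\langle G_\tau,G_\tau\rangle=\bE_{q_\tau}\{\calL G_\tau\}$, so the
derivative of the third term is
$-\bE_{q_\tau}\{\partial_\tau G_\tau\}=\bE_{q_\tau}\{\calR[G_\tau]\}$.
Altogether,
\begin{equation}
\frac{\dd}{\dd\tau}D(p_\tau\|q_\tau)\ge
\bE_{q_\tau}\{\calR[G_\tau]\}-\bE_{p_\tau}\{\calR[G_\tau]\}\ge-ne^{-c\rho^d},
\end{equation}
by (\ref{residual}). The first and third terms of (\ref{three}) are continuous
at $\tau=\sigma^2$, and $h(p_\tau)\ge h(\bX)$. Therefore,
$D(p_\tau\|q_\tau)\to0$ as $\tau\uparrow\sigma^2$. Integration over $\tau$
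yields $D(p_{\bY}\|q)\le n\sigma^2e^{-c\rho^d}$, which completes the proof of
Theorem \ref{thm2}.

\subsection{From Deconvolution to Capacity}
\label{tocapacity}

We now prove Theorem \ref{thm1}. Let
$g_\sigma(\btheta)=\btheta\bullet\bGamma+\psi_\sigma(\btheta)$, and fix
$\btheta_\star\in\Theta_\star$. Let $\Theta_1$ be the set of points of
$[0,\infty)^k$ at distance at most $\epsilon_0$ from $\Theta_\star$, where
$\epsilon_0>0$ is so small that $\Theta_1\subset\Theta$. Let $\Theta_2$ be the
set of those at distance exactly $\epsilon_0$. Both sets are compact. By Lemma
\ref{free}, there is $\gamma_0>0$ such that, for all small $\sigma$,
\begin{equation}
\label{margin}
g_\sigma(\btheta)\ge g_\sigma(\btheta_\star)+\gamma_0,\qquad\btheta\in\Theta_2.
\end{equation}
Every segment from $\btheta_\star$ to a point outside $\Theta_1$ meets
$\Theta_2$. Consequently, a convex function that is larger throughout $\Theta_2$
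than at $\btheta_\star$ has the same infimum as its restriction to $\Theta_1$.
In particular, $g_\sigma$ has a minimizer in $\Theta_1$. The constants of Theorem
\ref{thm2} can be chosen uniformly for $\btheta\in\Theta_1$ and $\sigma\le1$.\\

\noindent
{\em Converse.} Apply (\ref{identity}) at this minimizer, and use part 1 of
Theorem \ref{thm2}. This gives
$C(\bGamma)\le\omega_\sigma(\bGamma)-h_Z-\exp\{-c_2\sigma^{-\nu}\}$.\\

\noindent
{\em Achievability.} Fix $\sigma$ so small that
$\delta\dfn\exp\{-c_1\sigma^{-\nu}\}<\gamma_0/2$. Let $B_\sigma$ be the moment
bound in part 2 of Theorem \ref{thm2}, and let $\calP_\ell$ be the convex set of
distributions on $\reals^\ell$ with $\max_t\bE\{X_t^d\}\le B_\sigma$. For
$\epsilon>0$, $p\in\calP_\ell$ and $\btheta\in[0,\infty)^k$, define
\begin{equation}
J(p,\btheta)=\frac{h(Y^\ell)}{\ell}+\sum_{j=1}^k\theta_j
\left(\Gamma_j-2\epsilon-\frac{\bE_p\{\Phi_{j,\ell}(X^\ell)\}}{\ell}\right),
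\qquad U(\btheta)=\sup_{p\in\calP_\ell}J(p,\btheta).
\end{equation}
The function $U$ is convex. If $\ell\ge\max\{m,1/\epsilon\}$, then
(\ref{identity}), Lemma \ref{free} and part 2 of Theorem \ref{thm2} give
\begin{equation}
g_\sigma(\btheta)-\delta-K\epsilon\le U(\btheta)\le
g_\sigma(\btheta)+K\epsilon,\qquad\btheta\in\Theta_1.
\end{equation}
For small $\epsilon$, (\ref{margin}) shows that $U$ is larger on $\Theta_2$ than
at $\btheta_\star$. Hence $U\ge\omega_\sigma(\bGamma)-\delta-K\epsilon$ on all of
$[0,\infty)^k$.

The function $J$ is finite, concave in $p$, and affine in $\btheta$. Fan's
minimax theorem \cite{Fan53} therefore allows us to interchange the supremum
over $\calP_\ell$ with a minimum over the compact set $[0,T]^k$. For every $T$,
\[
\sup_{p\in\calP_\ell}\left\{\frac{h(Y^\ell)}{\ell}-T\sum_{j=1}^k
\left[\frac{\bE_p\{\Phi_{j,\ell}\}}{\ell}-\Gamma_j+2\epsilon\right]_+\right\}
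\ge\omega_\sigma(\bGamma)-\delta-K\epsilon.
\]
Since $h(Y^\ell)$ is bounded on $\calP_\ell$, taking $T$ large yields
$p\in\calP_\ell$ with
\begin{equation}
\label{block}
\frac{h(Y^\ell)}{\ell}\ge\omega_\sigma(\bGamma)-\delta-(K+1)\epsilon,\qquad
\frac{\bE_p\{\Phi_{j,\ell}\}}{\ell}\le\Gamma_j-\epsilon,\quad j=1,\ldots,k.
\end{equation}

It remains to meet the constraints pointwise. For large $n$, form $\bX$ from
independent blocks drawn from $p$, followed by between $m$ and $\ell+m$ zeros.
Each total cost is the sum of the costs of the pieces, plus one term per
junction. That term is a fixed polynomial, of degree at most $d$, in the $2m$
adjacent symbols. Its expected absolute value is at most $K(1+B_\sigma)$, which
is less than $\epsilon\ell/2$ when $\ell$ is large. By (\ref{block}) and the law
of large numbers, $\pi_n\dfn\Pr\{\bX\notin\calS_n\}\to0$. Since the blocks are
independent,
\[
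I(\bX;\bY)\ge\left(\frac n\ell-2\right)[h(Y^\ell)-h(Z^\ell)].
\]
On the other hand, condition on whether $\bX\in\calS_n$, and apply the Gaussian
maximum-entropy bound on the complement. This gives
\[
I(\bX;\bY)\le\log2+I(\bX;\bY|\bX\in\calS_n)+
n\pi_n\left(\frac12\log\left[2\pi e\left(\sigma^2+\frac{1+B_\sigma}{\pi_n}\right)
\right]-h_Z\right).
\]
The last term is $o(n)$, and so $C(\bGamma)\ge[h(Y^\ell)-h(Z^\ell)]/\ell$.
Letting $\ell\to\infty$ and then $\epsilon\to0$, we obtain
$C(\bGamma)\ge\omega_\sigma(\bGamma)-h_Z-\delta$.\\

\noindent
{\em The volume exponent.} For every $\btheta\in\Theta$, we have
$\Vol\{\calS_n^\sigma\}\le e^{n\btheta\bullet\bGamma}\,\Xi_n(\btheta,\sigma)$.
For the reverse direction, repeat the achievability argument with $h(X^\ell)$
and $\bPhi_\ell^\sigma$ in place of $h(Y^\ell)$ and $\bPhi_\ell$. Let
$\calP_\ell$ now consist of the densities of finite entropy that obey the moment
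bound implied by Lemma \ref{tail} with $B=0$. The density $f_{\btheta}$ belongs
to this class, so we may take $\delta=0$. Pad with independent uniform variables
on $[0,1]$ instead of zeros. The resulting vector lies in $\calS_n^\sigma$ with
probability $1-\pi_n\to1$, and the same conditioning gives
\[
n[\omega_\sigma(\bGamma)-K\epsilon]-o(n)\le h(\bX)\le
(1-\pi_n)\log\Vol\{\calS_n^\sigma\}+o(n).
\]
Hence $v_\sigma(\bGamma)=\omega_\sigma(\bGamma)$, and Theorem \ref{thm1} is
proved.

\section{Summary and Conclusion}
\label{conclusion}

For coercive polynomial sliding-window constraints of degree $d\ge4$ that
satisfy Assumption A, the volume calculation of \cite{MS25} essentially
determines the high-SNR capacity, once it is applied to the Hermite transforms of
the costs. The error is positive, and its logarithm is of order
$-\sigma^{-2d/(d-2)}$. To this accuracy, the noise matters only through its
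entropy rate and its covariance within one window.

Several questions remain open:
\begin{enumerate}
\item Does $\sigma^\nu\log\Delta(\sigma)$ converge, and what is its limit in
Example 1?
\item How accurate is the formula at moderate SNR? The constants in our general
proof are too crude to tell.
\item What replaces it for analytic costs that are not polynomials, whose Hermite
transforms need not exist?
\end{enumerate}

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent
{\em Proof of Lemma \ref{tail}.}
Fix $t$. For a small $\gamma>0$, let
\[
w_u=e^{-\gamma|u-t|},\qquad V(\by)=\sum_uw_uy_u^d,\qquad
\calD=\sum_uw_uy_u\partial_u.
\]
The operator $\calD/d$ multiplies a monomial $\by^\alpha$ of degree $d$ by
$\frac1d\sum_u\alpha_uw_u$. The substitution $y_u\mapsto w_u^{1/d}y_u$ multiplies
it by $\prod_uw_u^{\alpha_u/d}$. For a monomial of $H$, both factors lie between
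$w_{\min}$ and $e^{\gamma m}w_{\min}$, where $w_{\min}$ is the smallest weight of
a variable in the monomial. Moreover,
$w_{\min}|\by^\alpha|\le\sum_{u:\,\alpha_u>0}w_uy_u^d$, and each variable occurs
in a bounded number of monomials. Applying coercivity to the substituted vector,
we get
\[
\calD[H]_d\ge daV-K(e^{\gamma m}-1)V,
\]
with $K$ independent of $\gamma$. Fix $\gamma$ so that the right-hand side is at
least $2aV$. Then $\sum_uw_u\le K$. A monomial of lower degree satisfies
$|\by^\alpha|\le\epsilon\sum_{u:\,\alpha_u>0}y_u^d+K_\epsilon$ for every
$\epsilon>0$. Taking $\epsilon$ small, we obtain the first of the inequalities
\begin{equation}
\label{drift}
\calD H\ge aV-K,\qquad|\calD B|\le K\Lambda,\qquad\calD V\le dV,
\end{equation}
and the other two are immediate.

Let $\beta=a/(2d)$. By coercivity, $e^{\beta V-H-B}$ decays faster than any
power, and so
\[
0=\int\sum_u\partial_u\left(w_uy_ue^{\beta V-H-B}\right)\dd\by=
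\int\Big(\sum_uw_u+\beta\calD V-\calD H-\calD B\Big)e^{\beta V-H-B}\dd\by.
\]
By (\ref{drift}), the last bracket is at most $K(1+\Lambda)-aV/2$. Therefore,
$\bE\{Ve^{\beta V}\}\le(2K/a)(1+\Lambda)\bE\{e^{\beta V}\}$. The function
$s\mapsto\log\bE\{e^{sV}\}$ is convex and vanishes at zero, which gives
\[
\log\bE\{e^{\beta V}\}\le\beta\,\frac{\bE\{Ve^{\beta V}\}}{\bE\{e^{\beta V}\}}
\le K_1(1+\Lambda).
\]
The lemma follows because $V\ge y_t^d$. $\Box$\\

\noindent
{\em Proof of Lemma \ref{free}.}
For $n,n'\ge m$, the difference
\[
R=\btheta\bullet[\bPhi_{n+n'}^\sigma(\by,\by')-\bPhi_n^\sigma(\by)-
\bPhi_{n'}^\sigma(\by')]
\]
is a polynomial in the $2m$ symbols adjacent to the junction, with bounded
coefficients. Let $\bE_1$ denote expectation under the product of the densities
$f_{\btheta}$ of lengths $n$ and $n'$, and $\bE_2$ under the one of length
$n+n'$. Then
$\Xi_{n+n'}/(\Xi_n\Xi_{n'})=\bE_1\{e^{-R}\}=1/\bE_2\{e^R\}$. By Jensen's
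inequality,
\[
-\bE_1\{R\}\le\log\Xi_{n+n'}-\log\Xi_n-\log\Xi_{n'}\le-\bE_2\{R\}.
\]
By Lemma \ref{tail} with $B=0$, both expectations are bounded in absolute value
by a constant $K$. Thus, $\log\Xi_n+K$ is sub-additive and $\log\Xi_n-K$ is
super-additive. Fekete's lemma gives the limit and the bound. Continuity and
convexity are inherited from $\frac1n\log\Xi_n$ by uniform convergence. $\Box$

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\noindent
{\em Proof of Corollary \ref{cor2}.}
We first show that $\psi_\sigma(\btheta)$ is analytic in $(\btheta,\sigma^2)$
near $(\btheta_\star,0)$. For $m=1$, this is clear from the integral in
(\ref{single}). For $m\ge2$, consider the operator on $L^2(\reals^{m-1})$ with
kernel $\exp\{-\btheta\bullet\bPhi_{2m-2}^\sigma(\by,\by')\}$. In a complex
neighborhood of $(\btheta_\star,0)$, the kernel is bounded in absolute value by
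$K\exp\{-c(\|\by\|^d+\|\by'\|^d)\}$. We thus have an analytic family of
Hilbert--Schmidt operators.

For real parameters, the kernel is positive. By Jentzsch's theorem
\cite[Chapter V]{Schaefer74}, the spectral radius $\lambda$ is then a simple,
strictly dominant eigenvalue, with positive left and right eigenfunctions. For
$n=(l+1)(m-1)$, the integral $\Xi_n$ is that of a chain of $l$ such kernels, and
so $\psi_\sigma(\btheta)=(\log\lambda)/(m-1)$. A simple isolated eigenvalue of an
analytic family is analytic \cite[Chapter VII]{Kato76}, which proves the claim.

By the implicit function theorem, the equation
$\bGamma+\nabla\psi_\sigma(\btheta)=0$ has a solution near $\btheta_\star$ that
is analytic in $\sigma^2$. By convexity, it attains the infimum in
(\ref{upper}). Hence $\omega_\sigma(\bGamma)$ is a convergent power series in
$\sigma^2$. By Theorem \ref{thm1}, it exceeds $C(\bGamma)+h_Z$ by a positive
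amount that decays faster than every power of $\sigma$. $\Box$\\

\noindent
{\em Proof of Proposition \ref{prop1}.}
Here $f_\theta$ is a product density. Multiply the input and the output by
$\sigma\sqrt{12\theta}$, and let $\varepsilon=12\theta\sigma^4$. The noise
variance becomes $\varepsilon$, and the marginal of $f_\theta$ becomes
\[
q(y)=\frac{1}{\Xi}\exp\left\{-\frac{y^4}{12\varepsilon}+\frac{y^2}{2}\right\},
\]
where $\Xi$ is of order $\varepsilon^{1/4}$. We show that every scalar output
density $p$ satisfies $D(p\|q)\ge\exp\{-(1+o(1))/(12\varepsilon)\}$, and that
some bounded input achieves $D(p\|q)\le\exp\{-(1-o(1))/(36\varepsilon)\}$. This
suffices. Indeed, $D(p_{\bY}\|q^n)\ge\sum_tD(p_{Y_t}\|q)$, with equality for
independent inputs, so these bounds can replace Theorem \ref{thm2} in Subsection
\ref{tocapacity}. There, $\Theta_1$ may be an arbitrarily small interval around
$\theta_\star=1/4$, at which $\varepsilon=3\sigma^4$. Fix a small $\delta>0$.

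For the lower bound, note that $p(y)e^{y^2/(2\varepsilon)}$ is a Laplace
transform of a positive measure, and so $(\log p)''\ge-1/\varepsilon$. Since
$(\log q)''=1-y^2/\varepsilon$, the second derivative of $\log(p/q)$ is at least
$\delta/\varepsilon$ on $[1+\delta,1+2\delta]$ for small $\varepsilon$. The part
of this interval where $|\log(p/q)|\le1$ therefore has measure
$O(\sqrt{\varepsilon/\delta})$. On the rest of it, the non-negative integrand of
\begin{equation}
\label{kl}
D(p\|q)=\int\left(p\log\frac pq-p+q\right)\dd y
\end{equation}
is at least $q/4$. Hence
$D(p\|q)\ge c\delta\exp\{-(1+2\delta)^4/(12\varepsilon)\}$ for small
$\varepsilon$. Since $\delta$ is arbitrary, the lower bound follows.

For the upper bound, let $W$ be standard Gaussian, and define
$\varphi_\tau(x)=\bE\{q(x+\ii\sqrt{\varepsilon\tau}\,W)\}$ for $0\le\tau\le1$.
This function is real, $\varphi_0=q$, and
$\partial_\tau\varphi_\tau=-\frac\varepsilon2\varphi_\tau''$. For
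$|u|\le1-\delta$, the map $x=u-\tau u^3/3$ is smooth and has a smooth inverse.
Shifting the line of integration from real part $x$ to real part $u$ gives
\begin{eqnarray}
\varphi_\tau(x)&=&\frac1\Xi\exp\left\{-\frac1\varepsilon
\left(\frac{u^4}{12}-\frac{\tau u^6}{18}\right)\right\}\times\nonumber\\
&&\bE\exp\left\{\frac{\tau u^2W^2}{2}+\frac{\ii u\sqrt{\varepsilon\tau^3}\,W^3}{3}-
\frac{\varepsilon\tau^2W^4}{12}+\frac{(u+\ii\sqrt{\varepsilon\tau}\,W)^2}{2}\right\}.
\label{saddle}
\end{eqnarray}
By dominated convergence, the expectation tends to
$e^{u^2/2}(1-\tau u^2)^{-1/2}$ as $\varepsilon\to0$, uniformly in $u$ and $\tau$.
Thus, $\varphi_\tau$ is positive in this range for small $\varepsilon$. The same
shift, applied to $q'$, bounds $|\varphi_\tau'|$ by $K/\varepsilon$ times the
factor in the first line of (\ref{saddle}), with $K$ depending on $\delta$.

Let $\xi$ be a smooth function of $u$, with values in $[0,1]$, that equals one
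for $|u|\le1-2\delta$ and vanishes for $|u|\ge1-\delta$. Put
$\tilde\varphi_\tau(x)=\xi(u)\varphi_\tau(x)$ in the above range, and zero
elsewhere. The function
$\partial_\tau\tilde\varphi_\tau+\frac\varepsilon2\tilde\varphi_\tau''$ vanishes
unless $1-2\delta\le|u|\le1-\delta$. There,
$u^4/12-\tau u^6/18\ge1/36-\delta$. Its $L^1$ norm is therefore at most
\[
\vartheta\dfn\exp\{-(1/36-2\delta)/\varepsilon\}
\]
for small $\varepsilon$. Convolve this function with the Gaussian density of
variance $\varepsilon\tau$, and integrate over $\tau\in[0,1]$. The result is the
convolution of $\tilde\varphi_1$ with the noise density, minus $\tilde\varphi_0$,
and its $L^1$ norm is at most $\vartheta$. Also,
$\|\tilde\varphi_0-q\|_1\le\vartheta$. Hence the input density proportional to
$\tilde\varphi_1$, which is supported by $[-1,1]$, has an output $p$ with
$\|p-q\|_1\le4\vartheta$.

Finally, the integrand of (\ref{kl}) is at most $|p-q|(1+[\log(p/q)]_+)$, and
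$\log(p/q)\le K(1+y^4)/\varepsilon$. The interval $[-2,2]$ contributes at most
$K\vartheta/\varepsilon$. The tails of $p$ and $q$ outside it contribute
$O(e^{-1/(3\varepsilon)})$. Since $\delta$ is arbitrary, the upper bound follows.
$\Box$

\end{document}
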